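\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,enumerate,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}
\title{On Quantum Optimal Transport Without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider optimal transport between density matrices, with the projection on
the antisymmetric subspace as the cost matrix. Cole, Eckstein, Friedland and
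\.Zyczkowski proved that the square root of the optimal cost dominates an
explicit distance in every dimension, and equals that distance for qubits. We
give a short elementary proof. The inequality compares one row of a matrix with
the corresponding column. For the equality we write down an optimal coupling,
of rank at most two, for an arbitrary pair of qubit states. The argument needs
no semidefinite programming, no reduction to diagonal states and no
approximation. We also include complete proofs of the resulting statements on
the quantum Wasserstein-2 distance for general cost matrices.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Quantum optimal transport and the associated distances}

In the classical transport problem one minimizes an expected cost over all
joint distributions with two prescribed marginals. In its quantum counterpart
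the distributions are replaced by elements of $\Omega_n$, the set of positive
semidefinite $n\times n$ complex matrices of trace one. The \emph{couplings} of
$\rho^A,\rho^B\in\Omega_n$ form the compact set
\[
\Gamma^Q(\rho^A,\rho^B)=\{R\in\Omega_{n^2}:\ \tr_BR=\rho^A,\ \tr_AR=\rho^B\},
\]
which contains $\rho^A\otimes\rho^B$. A Hermitian operator $C$ on
$\C^n\otimes\C^n$ then defines the transport cost
\[
\rT^Q_C(\rho^A,\rho^B)=\min_{R\in\Gamma^Q(\rho^A,\rho^B)}\tr CR .
\]
The basic example is $C^Q=\frac12(\I-S)$, where the SWAP operator $S$ exchanges
the two tensor factors. It is an orthogonal projection whose kernel is the
symmetric subspace $\cH_S$. This cost was studied in \cite{YZYY,CHW,FECZ,CEFZ}.

The central result of Cole, Eckstein, Friedland and \.Zyczkowski
\cite[Theorem~5.1]{CEFZ} is the inequality
\begin{equation}\label{eq:original}
\rT^Q_{C^Q}(\rho^A,\rho^B)\ge\frac12\max_{U\in\mathrm U(n),\,1\le i\le n}
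\Big(\sqrt{(U^\dagger\rho^AU)_{ii}}-\sqrt{(U^\dagger\rho^BU)_{ii}}\Big)^2,
\end{equation}
together with the fact that it is an equality for $n=2$. From it they deduce
\cite[Theorem~6.1]{CEFZ} that each $C\ge0$ with kernel $\cH_S$ induces a quantum
Wasserstein-2 distance on $\Omega_n$, and that $(\rT^Q_{C^Q})^{1/2}$ is itself a
distance on $\Omega_2$. The last statement is special to qubits. Miller
\cite{Mil} disproved its conjectured extension to $n\ge3$, and Gao, Ji and Yu
\cite{GJY} showed that no other cost matrix restores it in those dimensions.

In \cite{CEFZ}, inequality \eqref{eq:original} is reduced by convexity to
diagonal states, for which a feasible point of the dual semidefinite program is
exhibited. The equality for qubits is the harder part. It is first proved for
positive definite states with different spectra. Strong duality, complementary
slackness and a rank analysis of a $4\times4$ matrix show that the optimal dual
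variables commute, and the separately solved diagonal problem then gives the
value. The remaining states are reached through the continuity of the transport
cost. We know of no other proof of the equality. The later papers
\cite{BEZ,GJY,Mil} quote the general qubit case from \cite{CEFZ,FECZ}.

The purpose of this paper is to replace all of this by a direct argument. Its
main point is that a vector at which the maximum in \eqref{eq:original} is
attained already determines an optimal coupling of two qubits. Stationarity at
that vector produces a Hermitian operator with the right marginals and the
right cost. Comparison with one other vector shows that this operator is
positive semidefinite.

\subsection{A short overview of the results}

Section~\ref{sec:prelim} fixes the notation and records some immediate
consequences of the definitions. As in \cite{YZYY,CEFZ}, we treat bipartite
vectors as matrices, so that SWAP becomes transposition.

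Section~\ref{sec:bound} contains the new proof of \eqref{eq:original} and of the
equality for qubits (Theorem~\ref{thm:main}). The comparison of a row with a
column was used by Miller \cite[proof of (17)]{Mil}, and again in
\cite[Proposition~3.6]{GJY}, for certain diagonal qutrit states, after a
reduction to classical couplings. Here it is applied to the amplitudes of an
arbitrary quantum coupling, so no reduction is needed. The closest precedent
for our coupling is due to Bistro\'n, Eckstein and \.Zyczkowski
\cite[Section~6]{BEZ}, who gave optimal couplings for commuting and for
isospectral qubit states. Our construction covers all pairs, including pure
states.

Section~\ref{sec:distance} derives \cite[Theorem~6.1]{CEFZ}, along with the
characterization in \cite[Theorem~6.3]{CEFZ} of the cost matrices that give a
semidistance. These deductions are routine once Theorem~\ref{thm:main} is known,
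and they follow the plan of \cite[Section~6]{CEFZ}.
Appendix~\ref{app:qubits}, which the main proofs do not use, recovers three
further results on qubits from \cite{CEFZ,BEZ}. No proof below relies on a
result from the cited papers.

\section{Preliminary results}\label{sec:prelim}

\subsection{Notation}

Let $|1\rangle,\dots,|n\rangle$ be any orthonormal basis of $\C^n$, used in both
tensor factors. For $X=[x_{ij}]\in\C^{n\times n}$ put
$|X\rangle=\sum_{i,j}x_{ij}|i\rangle|j\rangle$. Then $S|X\rangle=|X^\top\rangle$,
so $\cH_S$ corresponds to the symmetric matrices, and
\begin{gather}
\tr_B|X\rangle\langle X|=XX^\dagger,\qquad
\tr_A|X\rangle\langle X|=X^\top\bar X,\label{eq:marg}\\
\langle X|C^Q|X\rangle=\frac12\sum_{i<j}|x_{ij}-x_{ji}|^2.\label{eq:cost}
\end{gather}
The $(i,i)$ entries of the two marginals in \eqref{eq:marg} are the squared
norms of the $i$th row and of the $i$th column of $X$, respectively. By the
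spectral theorem, every coupling is a finite sum $\sum_k|X_k\rangle\langle X_k|$.

For $\rho\in\Omega_n$ and $\bu\in\C^n$ let $\|\bu\|_\rho=\sqrt{\bu^\dagger\rho\bu}$,
and write $\|\bu\|$ for the Euclidean norm. Define
\begin{equation}\label{eq:Delta}
\Delta(\rho^A,\rho^B)=\max_{\|\bu\|=1}
\big|\,\|\bu\|_{\rho^A}-\|\bu\|_{\rho^B}\big| .
\end{equation}
The columns of unitary matrices are exactly the unit vectors, so the right-hand
side of \eqref{eq:original} is $\frac12\Delta(\rho^A,\rho^B)^2$. Formula
\eqref{eq:Delta} is the uniform distance between two functions on the unit
sphere, and a Hermitian matrix is determined by its quadratic form. Hence
$\Delta$ is a distance on $\Omega_n$.

\subsection{Two properties of $\rT^Q_C$}

If the Hermitian operator $C$ is positive semidefinite and vanishes on $\cH_S$,
then
\begin{equation}\label{eq:basic}
\rT^Q_C(\rho^A,\rho^B)=\rT^Q_C(\rho^B,\rho^A),\qquad \rT^Q_C(\rho,\rho)=0 .
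\end{equation}
Indeed, $C(\I+S)=0$ gives $CS=-C=SC$, so the map $R\mapsto SRS$ preserves the
cost while exchanging the marginals. For the second identity, choose a basis in
which $\rho=\diag(p_1,\dots,p_n)$ and let $X=\diag(\sqrt{p_1},\dots,\sqrt{p_n})$.
Then $|X\rangle\langle X|\in\Gamma^Q(\rho,\rho)$ and $C|X\rangle=0$.

\section{The lower bound on $\rT^Q_{C^Q}$ and its sharpness for qubits}
\label{sec:bound}

In the notation \eqref{eq:Delta}, Theorem~5.1 of \cite{CEFZ} reads as follows.

\begin{theorem}\label{thm:main}
Let $\rho^A,\rho^B\in\Omega_n$.
\begin{enumerate}[(a)]
\item In every dimension,
$\rT^Q_{C^Q}(\rho^A,\rho^B)\ge\frac12\Delta(\rho^A,\rho^B)^2$.
\item If $n=2$, then
$\rT^Q_{C^Q}(\rho^A,\rho^B)=\frac12\Delta(\rho^A,\rho^B)^2$.
\end{enumerate}
\end{theorem}

For both parts we choose an orthonormal basis whose first vector attains the
maximum in \eqref{eq:Delta}, and we put
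\[
a=\sqrt{\rho^A_{11}},\qquad b=\sqrt{\rho^B_{11}},\qquad\text{so that}\qquad
\Delta(\rho^A,\rho^B)=|a-b| .
\]

\subsection{Proof of Theorem \ref{thm:main}(a)}

Let $R=\sum_k|X_k\rangle\langle X_k|\in\Gamma^Q(\rho^A,\rho^B)$. Collect the
first rows of all the $X_k$ in one vector $\br=((X_k)_{1j})_{j,k}$, and their
first columns in $\bc=((X_k)_{j1})_{j,k}$. By \eqref{eq:marg}, $\|\br\|=a$ and
$\|\bc\|=b$. Keeping only the terms with $i=1$ in \eqref{eq:cost}, we obtain
\[
2\tr C^QR\ \ge\ \|\br-\bc\|^2\ \ge\ \big(\|\br\|-\|\bc\|\big)^2=(a-b)^2 .
\]
This proves (a).\qed

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{subsec:b}

By \eqref{eq:basic} we may assume that $\rho^A\ne\rho^B$ and that $a>b\ge0$. The
choice of $|1\rangle$ then means that
\begin{equation}\label{eq:max}
\big|\,\|\bu\|_{\rho^A}-\|\bu\|_{\rho^B}\big|\le(a-b)\|\bu\|
\qquad\text{for all }\bu\in\C^2 .
\end{equation}
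In view of (a), it suffices to find a coupling of cost $\frac12(a-b)^2$.

\medskip\noindent
\emph{Step 1: the off-diagonal entries.}
Multiply $|2\rangle$ by a phase so that $\rho^A_{12}=az$ with $z$ real. We claim
that $\rho^B_{12}=bz$. If $b=0$, this follows from $\rho^B\ge0$. If $b>0$, take
$\bu=(1,\varepsilon)^\top$ with small $\varepsilon\in\C$. Then
$\|\bu\|=1+O(|\varepsilon|^2)$ and
\[
\|\bu\|_{\rho^A}-\|\bu\|_{\rho^B}
=a-b+\operatorname{Re}\big(\varepsilon\,(z-\rho^B_{12}/b)\big)+O(|\varepsilon|^2).
\]
The phase of $\varepsilon$ is arbitrary, so \eqref{eq:max} forces
$z-\rho^B_{12}/b=0$.

\medskip\noindent
\emph{Step 2: the coupling.}
Put $\lambda=1-a^2-b^2-z^2$ and
\begin{equation}\label{eq:R}
X=\begin{bmatrix}0&a\\ b&z\end{bmatrix},\qquad
R=|X\rangle\langle X|+\lambda\,|2\rangle\langle2|\otimes|2\rangle\langle2| .
\end{equation}
Since both states have trace one, Step 1 gives
\begin{equation}\label{eq:normal}
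\begin{aligned}
\rho^A&=\begin{bmatrix}a^2&az\\ az&b^2+z^2+\lambda\end{bmatrix}
=XX^\top+\lambda|2\rangle\langle2|,\\
\rho^B&=\begin{bmatrix}b^2&bz\\ bz&a^2+z^2+\lambda\end{bmatrix}
=X^\top X+\lambda|2\rangle\langle2| .
\end{aligned}
\end{equation}
By \eqref{eq:marg}, these are the marginals of $R$. The vector
$|2\rangle|2\rangle$ is symmetric, so \eqref{eq:cost} gives
$\tr C^QR=\frac12(a-b)^2$. It remains to show that $\lambda\ge0$, for then
$R\ge0$.

\medskip\noindent
\emph{Step 3: positivity.}
Let $\bw=(w_1,w_2)^\top$ be a real unit vector with $(a+b)w_1+zw_2=0$. Since
$a+b>0$, we have $w_2\neq0$. Moreover,
\[
X^\top\bw=b\,(w_2,-w_1)^\top,\qquad X\bw=a\,(w_2,-w_1)^\top .
\]
Put $t=\lambda w_2^2$. Then \eqref{eq:normal} gives $\|\bw\|_{\rho^A}^2=b^2+t$
and $\|\bw\|_{\rho^B}^2=a^2+t$. In particular $a^2+t>b^2+t\ge0$. Applying
\eqref{eq:max} to $\bw$, we get
\[
a-b\ \ge\ \sqrt{a^2+t}-\sqrt{b^2+t}
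\ =\ (a-b)\,\frac{a+b}{\sqrt{a^2+t}+\sqrt{b^2+t}} .
\]
If $t$ were negative, the last fraction would exceed $1$. Hence $t\ge0$, and so
$\lambda\ge0$.\qed

\section{The quantum Wasserstein-2 distance induced by a cost matrix}
\label{sec:distance}

A \emph{semidistance} is a nonnegative symmetric function of two points that
vanishes exactly when they coincide. A \emph{weak distance} is a semidistance
that majorizes some distance. Following \cite{CEFZ}, for $C\ge0$ put
\begin{equation}\label{eq:W}
\cW^Q_C(\rho^A,\rho^B)=\lim_{N\to\infty}\
\min_{\substack{\rho_0,\dots,\rho_N\in\Omega_n\\ \rho_0=\rho^A,\ \rho_N=\rho^B}}\
\sum_{i=1}^N\sqrt{\rT^Q_C(\rho_{i-1},\rho_i)} .
\end{equation}
Each minimum exists, being the minimum of $\sum_i\sqrt{\tr CR_i}$ over the
compact set of tuples $(R_1,\dots,R_N)$ of bipartite states with matching
marginals. If $C$ vanishes on $\cH_S$, then by \eqref{eq:basic} a state can be
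repeated at no cost. The minima are then nonincreasing in $N$, so the limit
exists and is the infimum over all finite chains from $\rho^A$ to $\rho^B$.

\begin{theorem}\label{thm:distance}
Let $C$ be a Hermitian operator on $\C^n\otimes\C^n$.
\begin{enumerate}[(a)]
\item If $C\ge0$ and $\ker C=\cH_S$, then $\rT^Q_C$ is a semidistance,
$(\rT^Q_C)^{1/2}$ is a weak distance, and $\cW^Q_C$ is the greatest distance on
$\Omega_n$ majorized by $(\rT^Q_C)^{1/2}$.
\item If $n=2$, then $\cW^Q_{C^Q}=(\rT^Q_{C^Q})^{1/2}=\Delta/\sqrt2$. In
particular, $(\rT^Q_{C^Q})^{1/2}$ is a distance on $\Omega_2$.
\item If $\rT^Q_C$ is a semidistance, then $C\ge0$ and $\ker C=\cH_S$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The operator $C$ is positive definite on $\cH_S^\perp$, so
$C\ge2\gamma^2C^Q$ for some $\gamma>0$. Theorem~\ref{thm:main}(a) yields
$(\rT^Q_C)^{1/2}\ge\gamma\Delta$. Together with \eqref{eq:basic}, this proves the
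first two assertions.

Chains of one step give $\cW^Q_C\le(\rT^Q_C)^{1/2}$, and hence
$\cW^Q_C(\rho,\rho)=0$. Reversing chains shows that $\cW^Q_C$ is symmetric, and
concatenating them gives the triangle inequality. Now let $D$ be any distance
with $D\le(\rT^Q_C)^{1/2}$. By the triangle inequality for $D$, every sum in
\eqref{eq:W} is at least $D(\rho^A,\rho^B)$, so $D\le\cW^Q_C$. The choice
$D=\gamma\Delta$ shows that $\cW^Q_C$ separates points. It is therefore a
distance, and the greatest one below $(\rT^Q_C)^{1/2}$.

\smallskip\noindent
(b) By Theorem~\ref{thm:main}(b), $(\rT^Q_{C^Q})^{1/2}$ equals the distance
$\Delta/\sqrt2$. By (a), it then equals $\cW^Q_{C^Q}$.

\smallskip\noindent
(c) Every $R\in\Omega_{n^2}$ is a coupling of its own marginals, so $\tr CR\ge0$.
Thus $C\ge0$. Let $\bu$ be a unit vector, let $\rho=\bu\bu^\dagger$, and take a
basis with $|1\rangle=\bu$. If $\sum_k|X_k\rangle\langle X_k|\in\Gamma^Q(\rho,\rho)$,
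then by \eqref{eq:marg} each $X_k$ vanishes outside its $(1,1)$ entry. So
$\rho\otimes\rho$ is the only coupling, and $\rT^Q_C(\rho,\rho)=0$ gives
$C(\bu\otimes\bu)=0$. The vectors $\bu\otimes\bu$ span $\cH_S$, whence
$\cH_S\subseteq\ker C$.

If the inclusion were strict, $\ker C$ would contain $|Y\rangle$ for a
skew-symmetric matrix $Y$ with some entry $y_{ij}=1$. It would then also contain
\[
|X\rangle=|Y\rangle+|i\rangle|j\rangle+|j\rangle|i\rangle .
\]
Here $x_{ij}=2$, $x_{ji}=0$, and $|x_{il}|=|x_{li}|$ for $l\ne j$. The $i$th row
and the $i$th column of $X$ thus have different norms. Hence
$|X\rangle\langle X|/\langle X|X\rangle$ couples two distinct states at zero
cost, a contradiction.
\end{proof}

\appendix
\section{Further consequences for a single qubit}\label{app:qubits}

The Bloch vector $\bv\in\R^3$ of $\rho\in\Omega_2$ is defined by
$\rho=\frac12(\I+\sum_kv_k\sigma_k)$, where the $\sigma_k$ are the Pauli
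matrices. Let $\bv^A,\bv^B$ be the Bloch vectors of $\rho^A,\rho^B$, and let
$\theta$ be the angle between them, chosen arbitrarily if one of them is zero.

\subsection{Formulas in the Bloch ball}

The next two formulas are from \cite[Appendix~B]{CEFZ}. There the second is
derived from the first by solving a polynomial equation, with a check by
computer algebra. Both can be read off from \eqref{eq:normal}.

\begin{corollary}
For all $\rho^A,\rho^B\in\Omega_2$,
\[
\rT^Q_{C^Q}(\rho^A,\rho^B)=\frac14\max_{\phi\in\R}
\Big(\sqrt{1+\|\bv^A\|\cos\phi}-\sqrt{1+\|\bv^B\|\cos(\theta+\phi)}\Big)^2 .
\]
If both states have eigenvalues $s$ and $1-s$, then
\[
\rT^Q_{C^Q}(\rho^A,\rho^B)=\Big(\tfrac12-\sqrt{s(1-s)}\Big)\sin^2(\theta/2).
\]
\end{corollary}

\begin{proof}
Both formulas are clear if $\rho^A=\rho^B$. Otherwise we use the basis and
notation of Subsection~\ref{subsec:b}. If the pure state $\bu\bu^\dagger$ has
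Bloch vector $\bv$, then $\|\bu\|_{\rho^A}^2=\frac12(1+\bv^A\cdot\bv)$, and
likewise for $\rho^B$. The matrices $\rho^A$, $\rho^B$ and $|1\rangle\langle1|$
are real, so their Bloch vectors lie in the plane $v_2=0$. The maximum in
\eqref{eq:Delta} may therefore be taken over the unit circle of that plane,
which gives the first formula.

By \eqref{eq:normal}, $\det\rho^A=a^2(b^2+\lambda)$ and
$\det\rho^B=b^2(a^2+\lambda)$. For isospectral states this forces $\lambda=0$
and $ab=\sqrt{s(1-s)}$. Then $a^2+b^2+z^2=1$, and
\[
-\det(\rho^A-\rho^B)=(a-b)^2\big((a+b)^2+z^2\big)=(a-b)^2(1+2ab).
\]
Since $\|\bv^A\|^2=\|\bv^B\|^2=(2s-1)^2=1-4a^2b^2$, we also have
\[
-\det(\rho^A-\rho^B)=\tfrac14\|\bv^A-\bv^B\|^2=(1-4a^2b^2)\sin^2(\theta/2).
\]
Hence $\frac12(a-b)^2=(\frac12-ab)\sin^2(\theta/2)$.
\end{proof}

\subsection{Monotonicity}

For completely positive maps the following result is \cite[Theorem~5.3]{BEZ}.
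The proof below needs only positivity.

\begin{corollary}
Let $\Phi$ be a positive trace-preserving linear map on $\C^{2\times2}$. Then
$\rT^Q_{C^Q}(\Phi(\rho^A),\Phi(\rho^B))\le\rT^Q_{C^Q}(\rho^A,\rho^B)$ for all
$\rho^A,\rho^B\in\Omega_2$.
\end{corollary}

\begin{proof}
For $0\le E\le\I$ put $g(E)=\big(\sqrt{\tr E\rho^A}-\sqrt{\tr E\rho^B}\big)^2$.
This function is convex, because $\sqrt{xy}$ is concave for $x,y\ge0$. It
vanishes at $0$ and at $\I$, and it is at most $\Delta(\rho^A,\rho^B)^2$ on
rank-one projections. Every such $E$ is a convex combination of $0$, $\I$ and a
rank-one projection, so $g\le\Delta(\rho^A,\rho^B)^2$ everywhere. The adjoint
$\Phi^*$ is positive and unital, so we may take $E=\Phi^*(\bu\bu^\dagger)$ for
any unit vector $\bu$. This gives
$\Delta(\Phi(\rho^A),\Phi(\rho^B))\le\Delta(\rho^A,\rho^B)$, and
Theorem~\ref{thm:main}(b) finishes the proof.
\end{proof}

\end{document}
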